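# A short proof of the optimal error bounds for kernel temporal difference methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Wang and Wainwright proved a non-asymptotic error bound for the regularized kernel least-squares temporal difference (LSTD) estimate, with optimal dependence on the sample size, the effective horizon and the Bellman residual variance. Their proof uses localized empirical process theory. We give an elementary proof of the full theorem, covering both the slow and the fast rate, with the same hypotheses, the same exponential tail, and explicit constants. The proof reduces all the randomness to one sample mean in $\ell^2$, whose norm is controlled by a scalar Chernoff bound. We also give a short, independent proof of the matching minimax lower bounds.

## 1 Introduction

Policy evaluation asks for the value function of a Markov reward process (MRP), given a sample of its transitions. When the state space is large, one solves the Bellman equation approximately over a function class. For a reproducing kernel Hilbert space (RKHS), this leads to the kernel LSTD estimate.

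The main theorem of Duan, Wang and Wainwright [5, Theorem 1] bounds the error of this estimate through a critical inequality involving the kernel eigenvalues. A companion result [5, Theorem 2] shows that the bound is minimax optimal. (Theorem numbers refer to the arXiv version of September 2021.) The estimate solves a linear equation with two random parts, an operator and a right-hand side. We show that, in suitable coordinates, a single elementary estimate controls both.

### 1.1 Related work and our contributions

**Related work:** The proof of the upper bound in [5] runs through nine lemmas. It studies two localized empirical processes, each with its own critical radius, using symmetrization, Ledoux–Talagrand contraction, rescaling arguments and Talagrand's concentration inequality. Later work treats trajectory data and multi-step methods [4], and stochastic approximation in an RKHS [1]. We know of no shorter proof of the original theorem.

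Several of our ingredients are borrowed. As in [5], we test the error equation against the error itself and use a coercivity inequality that goes back to Tsitsiklis and Van Roy [11]. Whitening by the regularized covariance is standard for ridge regression; see Caponnetto and De Vito [3], and Hsu, Kakade and Zhang [6], who bound the whitened covariance error in both spectral and Frobenius norm. Li et al. [8] combine whitening with the matrix Bernstein inequality for linear temporal difference methods.

Our tail bound (Lemma 1) is of a known type. Up to constants it follows from Talagrand's inequality, and Janz [7] gives martingale inequalities of the same kind. We prove it directly, using a smoothed norm that Brzeźniak and Peszat [2] applied to stochastic convolutions; see also [9]. For the lower bounds, we use Assouad's method (see [12]) and variants of the two-state chains in [5].

**Our contributions:** We append the rescaled Bellman residual to the whitened temporal difference feature as one extra coordinate. The noise and the operator error then become blocks of one array, and the hypotheses of [5] turn out to be strong enough to control the *Euclidean* norm of this array. The proof consists of a tail bound for a sample mean, a moment calculation, and a few lines of algebra. It uses no empirical process theory and no matrix concentration, and it quotes no concentration theorem. The slow and fast rates differ only in the bound on one second moment.

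### 1.2 Paper organization and notation

Section 2 describes the estimator and Section 3 states the results. Section 4.1 and Appendix A contain the entire proof of the main theorem. Section 4.2 and Appendix B prove the lower bounds. Section 5 is a brief discussion.

**Notation:** We write $\varepsilon := 1-\gamma$ for the inverse of the effective horizon, and $\|\cdot\|_\mu$ for the $L^2(\mu)$-norm. Norms and inner products without subscripts are Euclidean, for sequences and arrays alike. For sequences $u,v$, the array $u\otimes v := (u_jv_k)_{j,k}$ has norm $\|u\|\|v\|$. Sample averages are denoted by $\mathbb E_n$.

## 2 Background and problem set-up

### 2.1 Problem formulation

An MRP on a state space $\mathcal X$ has a transition kernel $\mathcal P$, a known reward $r$, and a known discount factor $\gamma\in(0,1)$. Its value function is $\sum_{h\ge0}\gamma^h\mathcal P^hr$. Fix a stationary distribution $\mu$. We observe $n$ i.i.d. copies of a pair $(X,X')$, where $X\sim\mu$ and $X'\sim\mathcal P(\cdot\mid X)$. In particular, $X'\sim\mu$.

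### 2.2 Kernel least-squares temporal differences

Let $\mathbb H$ be an RKHS with kernel $\mathcal K$, and put $\Phi_x:=\mathcal K(\cdot,x)$. As in [5], the kernel has a Mercer expansion $\mathcal K(x,z)=\sum_j\mu_j\phi_j(x)\phi_j(z)$, with $\{\phi_j\}$ orthonormal in $L^2(\mu)$. Terms with $\mu_j=0$ are omitted. Thus $\mathbb H$ consists of the functions $f=\sum_jf_j\phi_j$ with $\|f\|_{\mathbb H}^2=\sum_jf_j^2/\mu_j<\infty$.

Also as in [5], the reward belongs to $\mathbb H$, or is replaced by its projection. The target is the projected Bellman fixed point $\theta^*\in\mathbb H$. In terms of the Bellman residual $\nu:=r(X)+\gamma\theta^*(X')-\theta^*(X)$, it is characterized by
$$\mathbb E[\nu f(X)]=0\qquad\text{for all } f\in\mathbb H. \tag{1}$$
If the value function lies in $\mathbb H$, it equals $\theta^*$.

Define $\widehat\Sigma_{\rm cov}f:=\mathbb E_n[f(X)\Phi_X]$ and $\widehat\Sigma_{\rm cr}f:=\mathbb E_n[f(X')\Phi_X]$. For $\lambda>0$, the kernel LSTD estimate $\widehat\theta$ solves
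$$(\widehat\Sigma_{\rm cov}+\lambda I)\widehat\theta=(\widehat\Sigma_{\rm cov}+\lambda I)r+\gamma\widehat\Sigma_{\rm cr}\widehat\theta. \tag{2}$$

## 3 Main results

### 3.1 Non-asymptotic upper bounds

Let $\sigma^2=\sigma^2(\theta^*):=\mathbb E[\nu^2]$, and let $b,R>0$ satisfy
$$\sup_x\sqrt{\mathcal K(x,x)}\le b,\qquad \max\Big\{\|\theta^*-r\|_{\mathbb H},\ \frac{2\|\theta^*\|_\infty}{b}\Big\}\le R. \tag{3}$$
For $\zeta>0$, the critical inequality is the following condition on $\delta>0$:
$$\sum_j\min\Big\{\frac{\mu_j}{\delta^2},1\Big\}\le\frac{n\varepsilon^2R^2\delta^2}{\zeta^2}. \tag{CI($\zeta$)}$$

**Theorem 1 (Non-asymptotic upper bounds).** *Assume (3), and let $\delta$ be as in either of the following cases.*

*(a) Slow rate: $\delta$ is any solution of $\mathrm{CI}(bR)$.*

*(b) Fast rate: $\sup_j\|\phi_j\|_\infty\le\kappa$, the smallest solution $\delta_n$ of $\mathrm{CI}(\kappa\sigma)$ satisfies*
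$$R^2\delta_n^2\le\frac{\kappa\sigma^2}{200\,\varepsilon\sqrt n}, \tag{4}$$
*and $\delta$ is any solution of $\mathrm{CI}(\kappa\sigma)$.*

*Fix any $\lambda\ge225\,\varepsilon\delta^2$. With probability at least $1-2\exp\big(-\frac{n\varepsilon\lambda}{1350\,b^2}\big)$, equation (2) has a unique solution, and*
$$\|\widehat\theta-\theta^*\|_\mu^2+\frac\lambda\varepsilon\|\widehat\theta-\theta^*\|_{\mathbb H}^2\le9R^2\,\frac\lambda\varepsilon. \tag{5}$$

In particular,
$$\|\widehat\theta-\theta^*\|_\mu^2\le9R^2\Big\{\delta^2+\frac{\lambda}{1-\gamma}\Big\}\quad\text{with probability at least}\quad1-2\exp\Big(-\frac{n\delta^2(1-\gamma)^2}{6b^2}\Big).$$
This is Theorem 1 of [5], with its universal constants equal to $(c_0,c_1,c_2)=(225,9,1/6)$.

### 3.2 Minimax lower bounds

Fix parameters $(\bar R,\bar\sigma)$ and a non-increasing sequence $\{\mu_j\}$ with $\sum_j\mu_j\le b^2/4$. Let $\delta_n$ be the smallest solution of $\mathrm{CI}(2\bar\sigma)$ with $R=\bar R$, and set $d:=\max\{j:\mu_j\ge\delta_n^2\}$. We work under the inequalities
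$$d\le\frac{n\varepsilon^2\bar R^2\delta_n^2}{4\bar\sigma^2}\le\frac dc. \tag{6}$$
The first follows from the critical inequality. The second, with a universal constant $c>0$, is the regularity assumption of [5].

Given a kernel and a reward, call an instance $(\mathcal P,\mu)$ *valid* if:

- its value function $\theta^*$ lies in $\mathbb H$, condition (3) holds with $R=\bar R$, and $\sigma(\theta^*)\le\bar\sigma$;
- under $\mu$, the kernel eigenfunctions are bounded by $\kappa=2$ and the eigenvalues sum to at most $b^2/4$.

The family $\mathfrak M_A$ consists of the valid instances with $\|r\|_\infty\le1$ and eigenvalues exactly $\{\mu_j\}$. The family $\mathfrak M_B$ consists of the valid instances with $\gamma\|\theta^*\|_\mu\le1$ whose $j$-th eigenvalue is at most $\mu_j$ for all $j\ge2$.

*Regime A* is defined by
$$\bar R\ge\frac1{6\varepsilon}\max\Big\{\frac\gamma{\sqrt{\mu_1}},\frac2b\Big\},\qquad \frac{1+\gamma}{5\varepsilon}\le\bar\sigma^2\le\frac{1+\gamma}\varepsilon,\qquad \bar R^2\delta_n^2\le\frac{4\bar\sigma^2}{\varepsilon^{3/2}\sqrt n}. \tag{7}$$
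With $q:=1-\mu_2/\mu_1$, *Regime B* is defined by
$$\bar R\ge\max\Big\{\frac1{2\sqrt{\mu_1}},\frac2{\gamma b}\Big\},\qquad \frac18<\bar\sigma^2\le1,\qquad \bar R^2\delta_n^2\le\frac{24\bar\sigma^2}{\varepsilon\sqrt n}, \tag{8}$$
$$\min_{3\le j\le d}\big(\sqrt{\mu_{j-1}}-\sqrt{\mu_j}\big)\ge\frac{\delta_n}{2d},\qquad \bar R\delta_n\le20\bar\sigma q\min\Big\{\frac{2\bar\sigma}{\sqrt{\mu_1}\bar R\varepsilon^2\log n},\frac{\sqrt{\mu_1}}b\Big\}. \tag{9}$$

**Theorem 2 (Minimax lower bounds).** *Let $\gamma\ge1/2$ and $n,d\ge2$. In either regime, there are a kernel and a reward, not depending on $n$, for which the corresponding family $\mathfrak M\in\{\mathfrak M_A,\mathfrak M_B\}$ satisfies*
$$\inf_{\widehat\theta}\sup_{\mathfrak M}\ \mathbb P\big(\|\widehat\theta-\theta^*\|_\mu^2\ge c'\bar R^2\delta_n^2\big)\ge\frac17,$$
*where $c'>0$ is universal.*

The statement in [5] does not display restrictions on $\gamma$ and $d$, but its proof uses $d\ge10$ and, in Regime A, $\gamma\ge0.9$. Some restriction on $\gamma$ is necessary, because the trivial estimate $r$ has error at most $\gamma b\bar R/2$.

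## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 The building blocks

Set $\tau:=\lambda/\varepsilon$, so that $\tau\ge225\delta^2$. Define a norm on $\mathbb H$ and a whitened feature map by
$$\|f\|_\tau^2:=\|f\|_\mu^2+\tau\|f\|_{\mathbb H}^2,\qquad \psi(x):=\Big(\sqrt{\tfrac{\mu_j}{\mu_j+\tau}}\,\phi_j(x)\Big)_{j\ge1}.$$
Each $f=\sum_jf_j\phi_j\in\mathbb H$ can be written as $f=\langle a,\psi(\cdot)\rangle$ with $\|a\|=\|f\|_\tau$, by taking $a_j=f_j\sqrt{1+\tau/\mu_j}$.

The proof concerns the single random array
$$W:=\psi(X)\otimes V,\qquad\text{where}\quad V:=\Big(\frac{\nu}{R\sqrt\tau},\ \psi(X)-\gamma\psi(X')\Big)\in\mathbb R\oplus\ell^2.$$
It encodes both the noise and the operator, since
$$\langle W,a\otimes(1,0)\rangle=\frac{\nu f(X)}{R\sqrt\tau},\qquad \langle W,a\otimes(0,a)\rangle=f(X)\big(f(X)-\gamma f(X')\big). \tag{10}$$

We need a tail bound for sample means, and a check that $W$ satisfies its hypotheses. Both are proved in Appendix A.

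**Lemma 1 (Tail bound).** *Let $M>0$ and $\eta\in(0,1]$. Let $W$ be a random element of a separable Hilbert space such that*
$$\|W\|\le M/2,\qquad \mathbb E\langle A,W\rangle^2\le M\|A\|^2\ \text{ for all }A,\qquad \mathbb E\|W\|^2\le n\eta^2. \tag{11}$$
*Then the mean of $n$ i.i.d. copies satisfies $\mathbb P(\|\mathbb E_nW-\mathbb EW\|>3\eta)\le2\exp(-n\eta^2/(6M))$.*

**Lemma 2 (Moments).** *In either case of Theorem 1, the array $W=\psi(X)\otimes V$ satisfies (11) with $M=25b^2/(4\tau)$ and $\eta=\varepsilon/6$.*

#### 4.1.2 Combining the pieces

By the two lemmas, with the probability stated in the theorem,
$$\|\mathbb E_nW-\mathbb EW\|\le\varepsilon/2. \tag{12}$$
The rest of the argument is deterministic. For every $f\in\mathbb H$, the first identity in (10), together with (1) and (12), gives
$$\mathbb E_n[\nu f(X)]\le\tfrac\varepsilon2R\sqrt\tau\,\|f\|_\tau. \tag{13}$$

Let $G:=\widehat\Sigma_{\rm cov}-\gamma\widehat\Sigma_{\rm cr}+\lambda I$. By stationarity and Cauchy–Schwarz, $\mathbb E[f(X)(f(X)-\gamma f(X'))]\ge\varepsilon\|f\|_\mu^2$. The second identity in (10) and the bound (12) therefore give
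$$\langle f,Gf\rangle_{\mathbb H}\ge\varepsilon\|f\|_\mu^2-\tfrac\varepsilon2\|f\|_\tau^2+\varepsilon\tau\|f\|_{\mathbb H}^2=\tfrac\varepsilon2\|f\|_\tau^2. \tag{14}$$
Thus $G$ is injective. As a finite-rank perturbation of $\lambda I$, it is then invertible, so (2) has a unique solution.

In terms of $\Delta:=\widehat\theta-\theta^*$, equation (2) reads
$$G\Delta=\mathbb E_n[\nu\Phi_X]+\varepsilon\tau(r-\theta^*).$$
Take the inner product with $\Delta$, and use (13), (14) and $\sqrt\tau\|\Delta\|_{\mathbb H}\le\|\Delta\|_\tau$:
$$\tfrac\varepsilon2\|\Delta\|_\tau^2\le\tfrac\varepsilon2R\sqrt\tau\|\Delta\|_\tau+\varepsilon\tau R\|\Delta\|_{\mathbb H}\le\tfrac{3\varepsilon}2R\sqrt\tau\|\Delta\|_\tau.$$
Hence $\|\Delta\|_\tau^2\le9R^2\tau$, which is (5). ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Two families of MRPs

Let $\mathcal X=\{\pm1\}^{\mathbb N}$, with uniform measure $\pi$, and write a state as $(s,y)=(s,y_2,y_3,\dots)$. Put $e_1:=s$. For $j\ge2$, put $e_j:=sy_j$ in Regime A and $e_j:=y_j$ in Regime B. These functions are orthonormal under $\pi$. We use the kernel $\mathcal K(x,z)=\sum_j\mu_je_j(x)e_j(z)$. Its diagonal, and hence its trace under any distribution, equals $\sum_j\mu_j\le b^2/4$.

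For signs $\omega=(\omega_2,\dots,\omega_d)$, let $g(y):=\xi\sum_{j=2}^d\omega_jy_j$, with $\xi>0$ chosen below. Our chains keep $y$ fixed and update $s$. As in [5], they are not ergodic, and the stationary distribution is part of the instance. Call two sign vectors *neighbors* if they differ in one entry. We use the bound $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le(p-p')^2/(p(1-p))$.

**Regime A:** Take $r=s/8$ and $\xi=1/(100\sqrt{n\varepsilon})$. By (6) and (7), $d\le\sqrt{n\varepsilon}$, so $|g|\le0.01$. Flip $s$ with probability
$$p(y):=\frac\varepsilon{2\gamma}\cdot\frac{1-g(y)}{1+g(y)}.$$
Then $\mu=\pi$ is stationary, so the eigenpairs are $(\mu_j,e_j)$. The Bellman equation gives
$$\theta^*=\frac{s}{8(\varepsilon+2\gamma p)}=\frac{s(1+g)}{16\varepsilon},\qquad \sigma^2=\mathbb E\big[4\gamma^2p(1-p)(\theta^*)^2\big]\le\frac1{128\varepsilon}\le\bar\sigma^2.$$
Also $\|\theta^*\|_\infty\le1/(6\varepsilon)\le b\bar R/2$. We have $p(1-p)\ge\varepsilon/5$, and passing to a neighbor changes $p$ by at most $5\varepsilon\xi$. The KL divergence between neighbors, for one observation, is thus at most $125\varepsilon\xi^2\le1/(2n)$.

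**Regime B:** Take $r=s/4$ and $\xi=1/(100\sqrt n)$. By (6) and (8), $d\le6\varepsilon\sqrt n$, so $|g|\le0.06\varepsilon\le0.03$. Draw the new sign $s'$ with mean $g(y)$, regardless of $s$. Then $\mu=(1+sg)\pi$ is stationary, and
$$\theta^*=\frac s4+\frac{\gamma g}{4\varepsilon},\qquad \sigma^2=\frac{\gamma^2}{16}\mathbb E[1-g^2]\le\bar\sigma^2.$$
Also $\|\theta^*\|_\infty\le1\le b\bar R/2$, and in particular $\gamma\|\theta^*\|_\mu\le1$. Given $y$, an observation consists of two independent signs with mean $g(y)$. The KL divergence between neighbors, for one observation, is thus at most $9\xi^2\le1/(2n)$. The spectral requirements are checked in Appendix B:

**Lemma 3.** *In Regime B, under $\mu$, the $j$-th kernel eigenvalue is at most $\mu_j$ for $j\ge2$, and the eigenfunctions can be chosen bounded by $2$.*

#### 4.2.2 Combining the pieces

In both regimes, the formulas above and conditions (7)–(8) give
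$$\theta^*-r=\alpha e_1+\beta\sum_{j=2}^d\omega_je_j,\qquad |\alpha|\le\tfrac34\bar R\sqrt{\mu_1},\qquad \frac1{3000}\le\frac{\beta\varepsilon\sqrt n}{\bar\sigma}\le1.$$
Here $(\alpha,\beta)=(\frac1{16\varepsilon}-\frac18,\frac\xi{16\varepsilon})$ in Regime A, and $(\alpha,\beta)=(0,\frac{\gamma\xi}{4\varepsilon})$ in Regime B. By (6),
$$\|\theta^*-r\|_{\mathbb H}^2\le\frac{\alpha^2}{\mu_1}+\frac{\beta^2d}{\delta_n^2}\le\Big(\frac9{16}+\frac14\Big)\bar R^2\le\bar R^2.$$
So all our instances belong to the required family.

Draw $\omega$ uniformly. Given an estimator $\widehat\theta$, guess $\omega_j$ by the sign of $\langle\widehat\theta,e_j\rangle_\pi$, and let $D$ be the number of wrong guesses. Since $d\mu/d\pi\ge1/2$, Bessel's inequality gives $\|\widehat\theta-\theta^*\|_\mu^2\ge\beta^2D/2$.

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the laws of the full sample under two neighbors are within total variation $1/2$. Each guess is therefore wrong with probability at least $1/4$, and $\mathbb ED\ge(d-1)/4$. Since $D\le d-1$, we have $D\ge(d-1)/8\ge d/16$ with probability at least $1/7$. On this event, (6) gives
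$$\|\widehat\theta-\theta^*\|_\mu^2\ge\frac{\beta^2d}{32}\ge\frac{c}{128\cdot3000^2}\,\bar R^2\delta_n^2.$$
This probability is an average over $\omega$, so it is at least $1/7$ for some $\omega$. ∎

## 5 Discussion

The proof of Theorem 1 shows what each hypothesis does. Stationarity supplies coercivity, and the kernel bound $b$ determines the tail exponent. The critical inequality and the sample size condition (4) serve only to ensure that $\mathbb E\|W\|^2\le n\varepsilon^2/36$. The conclusion (5) holds, with the same probability, for every $\lambda$ satisfying this one moment condition. In particular, bounded eigenfunctions can be replaced by the leverage condition $\sup_x\|\psi(x)\|^2\le\kappa^2\,\mathbb E\|\psi(X)\|^2$, as in [6].

Independence enters the upper bound only through Lemma 1. We have not treated trajectory data, which would require a version of that lemma for Markov chains.

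## Appendix A. Technical results for Theorem 1

### A.1 Proof of Lemma 1

Put $\rho:=n\eta$. We may assume $M\le\rho$, since otherwise the claimed bound exceeds $2e^{-1/6}>1$. The centered variable $Z:=W-\mathbb EW$ has $\|Z\|\le M$ and inherits both second-moment bounds in (11).

Consider the smoothed norm $F(z):=\sqrt{\rho^2+\|z\|^2}$. For any fixed $z$, concavity of the square root and $F(z)\ge\rho$ give
$$F(z+Z)=\sqrt{F(z)^2+2\langle z,Z\rangle+\|Z\|^2}\le F(z)+Y,\qquad Y:=\Big\langle\frac z{F(z)},Z\Big\rangle+\frac{\|Z\|^2}{2\rho}.$$
Since $\|z\|\le F(z)$ and $M\le\rho$,
$$|Y|\le\frac{3M}2,\qquad \mathbb EY\le\frac\eta2,\qquad \mathbb EY^2\le2M+\frac{M^2n\eta^2}{2\rho^2}\le3M.$$
Take $t:=\eta/(3M)$, so that $|tY|\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ yields
$$\mathbb E\,e^{tF(z+Z)}\le e^{tF(z)}\big(1+t\eta/2+3Mt^2\big)\le e^{tF(z)+3t\eta/2}.$$
Apply this bound to the independent summands of $S:=Z_1+\dots+Z_n$, one at a time. As $F(0)=\rho$, we get $\mathbb E\,e^{tF(S)}\le e^{5t\rho/2}$. Since $\|S\|\le F(S)$, Markov's inequality gives
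$$\mathbb P(\|S\|>3\rho)\le e^{-t\rho/2}=e^{-n\eta^2/(6M)}.\qquad∎$$

### A.2 Proof of Lemma 2

The definition of $\psi$ and the orthonormality of $\{\phi_j\}$ give
$$\|\psi(x)\|^2\le\frac{\mathcal K(x,x)}\tau\le\frac{b^2}\tau,\qquad \mathbb E\langle a,\psi(X)\rangle^2\le\|a\|^2,\qquad N:=\mathbb E\|\psi(X)\|^2\le\sum_j\min\Big\{\frac{\mu_j}\tau,1\Big\}.$$
By (3), $|\nu|\le b\|\theta^*-r\|_{\mathbb H}+\|\theta^*\|_\infty\le\frac32bR$. Therefore $\|V\|^2\le(\frac94+4)b^2/\tau=M$, and $\|W\|\le\frac{5b^2}{2\tau}\le M/2$. For an array $A$ with columns $A_k$, Cauchy–Schwarz gives
$$\mathbb E\langle A,W\rangle^2=\mathbb E\Big(\sum_kV_k\langle A_k,\psi(X)\rangle\Big)^2\le M\sum_k\mathbb E\langle A_k,\psi(X)\rangle^2\le M\|A\|^2.$$
It remains to show that $\mathbb E\|W\|^2=\mathbb E\big[\|\psi(X)\|^2\|V\|^2\big]$ is at most $n\varepsilon^2/36$. In each case, we bound one factor uniformly and average the other.

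**Slow rate:** Since $\tau\ge\delta^2$, inequality $\mathrm{CI}(bR)$ gives $N\le n\varepsilon^2\delta^2/b^2$. Hence
$$\mathbb E\|W\|^2\le MN\le\frac{25\delta^2}{4\tau}\,n\varepsilon^2\le\frac{n\varepsilon^2}{36}.$$

**Fast rate:** Here $\|\psi(x)\|^2\le\kappa^2N$, and stationarity gives $\mathbb E\|V\|^2\le\sigma^2/(R^2\tau)+4N$. Since $\tau\ge225\delta_n^2$, inequality $\mathrm{CI}(\kappa\sigma)$ at $\delta_n$ and condition (4) give
$$\kappa^2N\le\frac{n\varepsilon^2R^2\delta_n^2}{\sigma^2}\le\frac{\kappa\varepsilon\sqrt n}{200}.$$
Using the first bound for the first term below, and the second for the second,
$$\mathbb E\|W\|^2\le\frac{\kappa^2N\sigma^2}{R^2\tau}+4(\kappa N)^2\le n\varepsilon^2\Big(\frac1{225}+\frac4{200^2}\Big)\le\frac{n\varepsilon^2}{36}.\qquad∎$$

## Appendix B. Auxiliary result for Theorem 2: proof of Lemma 3

Under $\mu$, the $e_j$ have unit norm. The only non-zero inner products between distinct ones are $\langle e_1,e_j\rangle_\mu=\xi\omega_j$ for $2\le j\le d$. For $j\ge2$, we thus have $\|f\|_\mu^2\le\mu_j\|f\|_{\mathbb H}^2$ on the subspace of $\mathbb H$ where the first $j-1$ coefficients vanish. The Courant–Fischer principle gives the eigenvalue bound.

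The functions $e_j$ with $j>d$ remain eigenfunctions. The others can be taken of the form $f=\sum_{j\le d}a_je_j$ with $\|f\|_\mu=1$, so that $\sum_ja_j^2\le1/0.97$. If $f$ has eigenvalue $t>0$, then
$$(t-\mu_1)a_1=\mu_1\xi\sum_{j=2}^d\omega_ja_j,\qquad (t-\mu_j)a_j=\mu_j\xi\omega_ja_1\quad(2\le j\le d). \tag{15}$$
Let $k\in\{2,\dots,d\}$ minimize $|\sqrt t-\sqrt{\mu_k}|$, and put $L:=\sum_j|a_j|$ and $L':=\sum_{j\ne1,k}|a_j|$. It suffices to show that $L'\le L/4$, for then
$$\|f\|_\infty\le L\le\tfrac43(|a_1|+|a_k|)\le\tfrac43\sqrt{2/0.97}<2.$$
Conditions (6) and (9) imply that $q>0$ and
$$\sqrt{\frac dn}\le\frac{10q\sqrt{\mu_1}}b,\qquad \frac{d}{n\delta_n}\le\frac{10q}{\sqrt{\mu_1}\log n}. \tag{16}$$

**Case $t\ge(\mu_1+\mu_2)/2$:** Here $t-\mu_j\ge q\mu_1/2$ for $j\ge2$. The sum $\sum_{j\le d}\mu_j$ is at most both $d\mu_1$ and $b^2/4$, hence at most $b\sqrt{d\mu_1}/2$. By (15) and (16),
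$$L'\le\frac{2\xi L}{q\mu_1}\sum_{j\le d}\mu_j\le\frac{\xi b\sqrt d}{q\sqrt{\mu_1}}\,L\le\frac L{10}.$$

**Case $t<(\mu_1+\mu_2)/2$:** The first equation in (15) gives $|a_1|\le2\xi L/q$. For $j\ne1,k$, the choice of $k$ and the gap condition in (9) give
$$|t-\mu_j|\ge\sqrt{\mu_j}\,|\sqrt t-\sqrt{\mu_j}|\ge\frac{\sqrt{\mu_j}}2|\sqrt{\mu_k}-\sqrt{\mu_j}|\ge\sqrt{\mu_j}\,\frac{|j-k|\delta_n}{4d}.$$
Since $d\le3\sqrt n$ and $n\ge2$, we have $\sum_{j\ne k}|j-k|^{-1}\le2(1+\log d)\le8\log n$. By (15) and (16),
$$L'\le\frac{64\,\xi^2d\sqrt{\mu_1}\log n}{q\delta_n}\,L\le0.064\,L.\qquad∎$$
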